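# Unrestricted Implication of Functional and Inclusion Dependencies Is Decidable Exactly for Locally β-Acyclic Projection Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the implication problem for functional and inclusion dependencies by the projections that the dependencies may use. The parameter is the projection signature of the description logic $\mathcal{DLR}^+$, extended to untyped inclusion dependencies. A signature contains all unary projections and does not bound the number of relations. We show that implication over unrestricted (possibly infinite) databases is decidable exactly when the signature is *locally β-acyclic*: the attribute sets that inclusion dependencies can transport to a relation contain no β-cycle. For every other signature, both unrestricted and finite implication are undecidable, already with single-attribute keys. The decidable case is elementary for bounded arity and non-elementary in general. The same decidability frontier holds for the Horn fragment of $\mathcal{DLR}^+$, where it strictly extends the multitree condition of $\mathcal{DLR}^\pm$.

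## 1 Introduction

We determine which combinations of projections keep reasoning with functional dependencies (FDs) and inclusion dependencies (INDs) decidable. In general, implication for FDs and INDs is undecidable [7,17]. Artale, Franconi, Peñaloza and Sportelli [2] met this obstacle when they added both kinds of constraint to the $n$-ary description logic $\mathcal{DLR}$, obtaining $\mathcal{DLR}^+$. To isolate a decidable fragment, $\mathcal{DLR}^\pm$, they collect the attribute sets used by a knowledge base into a *projection signature*. Besides a condition on cardinalities, they require the signature to be a multitree. In effect, two projections of one relation must be nested or disjoint.

Ordinary schemas break this rule. Take relations $\mathtt{Emp}$ and $\mathtt{Director}$ over $(\mathtt{firm},\mathtt{id},\mathtt{boss})$ and $\mathtt{Head}$ over $(\mathtt{firm},\mathtt{id})$, with the constraints

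$$
\begin{array}{ll}
\mathtt{Emp}:\mathtt{firm},\mathtt{id}\to\mathtt{boss}, & \mathtt{Emp}[\mathtt{firm},\mathtt{boss}]\subseteq\mathtt{Emp}[\mathtt{firm},\mathtt{id}],\\
\mathtt{Head}:\mathtt{firm}\to\mathtt{id}, & \mathtt{Head}[\mathtt{firm},\mathtt{id}]\subseteq\mathtt{Emp}[\mathtt{firm},\mathtt{id}],\\
\mathtt{Director}\subseteq\mathtt{Emp}, & \mathtt{Director}[\mathtt{firm},\mathtt{boss}]\subseteq\mathtt{Head}[\mathtt{firm},\mathtt{id}].
\end{array}
$$

The projections of $\mathtt{Emp}$ overlap, and the first IND is binary, untyped and cyclic. The last IND interacts with the key of $\mathtt{Head}$, which yields the new FD $\mathtt{Director}:\mathtt{firm}\to\mathtt{boss}$.

We show that the source of undecidability is a *cycle* of overlaps, in the sense of Fagin's β-acyclicity [12].

- Over a locally β-acyclic signature, unrestricted implication is decidable, however the FDs and INDs interact (Theorem 9). The INDs may be cyclic and may permute attributes. Selections, intersections and an ABox can be added.
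- Over every other signature, unrestricted and finite implication are undecidable, even when all FDs are single-attribute keys (Theorem 10).
- The decidable case is elementary for each bound on the arity, but for every $k$ some locally β-acyclic signature is $k$-ExpTime-hard (Theorems 9 and 13).

The first two results also give the exact frontier for the Horn fragment of $\mathcal{DLR}^+$ (Corollary 11). Unless we say otherwise, models may be infinite, as in [2].

## 2 Dependencies over a Projection Signature

A *projection signature* consists of finitely many *sorts* and *links*. The sorts are pairwise disjoint finite sets of attributes. A link is an injective map from a sort to a sort. We always include the identity of each sort, the empty sort, a one-attribute sort, and all maps from these two sorts into any sort. Each relation name $R$ has a sort $\tau(R)$, and every sort has infinitely many names.

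A *tuple* over a set $X$ of attributes is a function $t:X\to\Delta$. For an injection $g:Y\to X$ we write $tg$ for $t\circ g$. An *interpretation* has a nonempty domain $\Delta$ and assigns to each name $R$ a set of tuples over $\tau(R)$. For a link $p$ into $\tau(R)$, let $R[p]=\{tp\mid t\in R\}$. We omit identity links, and often denote a link by the attributes in its image.

A *Horn knowledge base* (KB) over the signature is a finite set of axioms of the following forms.

- An IND $R[p]\subseteq S[q]$, where $p$ and $q$ are links with the same source.
- An FD $R:X\to Y$, where $X\subseteq Y$ are images of links into $\tau(R)$. It says that tuples of $R$ agreeing on $X$ agree on $Y$. The set $X$ may be empty. If $Y=\tau(R)$, then $X$ is a *key*.
- A *selection* $\sigma_{p:P}R\subseteq S$, where $p$ links $\tau(P)$ to $\tau(R)=\tau(S)$. It says that $t\in R$ and $tp\in P$ imply $t\in S$. For the identity link, this is $R\cap P\subseteq S$.
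- $R=\emptyset$ or $R\neq\emptyset$.

Every finite set of classical FDs and INDs has a signature of its own. Take a sort for each relation schema and a sort with two links for each IND. For each FD $X\to Y$, take two sorts linked onto $X$ and $X\cup Y$.

An *ABox* is a finite set of facts $R(\bar a)$, $a=b$ and $a\ne b$ about individuals.

**Lemma 1.** *The following problems reduce to satisfiability of Horn KBs over the same signature:*

1. *satisfiability of a Horn KB together with an ABox;*
2. *entailment, by a Horn KB and an ABox, of $a=b$ or of $\bar a\in S[A_1,\dots,A_n]$;*
3. *entailment of an FD or an IND by a Horn KB.*

*In (2) and (3) the goal may use any lists of distinct attributes, whether or not they are links.*

*Proof.* For each individual $a$, take a nonempty unary relation $N_a$ with key $\emptyset$. Express $R(\bar a)$ by a new nonempty $R'\subseteq R$ whose columns are included in the corresponding $N_{a_i}$. Express $a=b$ by $N_a\subseteq N_b$, and $a\neq b$ by including $N_a\cap N_b$ in an empty relation. To deny $\bar a\in S[A_1,\dots,A_n]$, select from $S$ by $A_1:N_{a_1},\dots,A_n:N_{a_n}$ in turn, and declare the result empty.

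An IND fails when the projection of some fact is missing. An FD fails when two facts agree on its left side and differ on an attribute of its right side. Both situations can now be expressed. ∎

## 3 Expressiveness of Horn Knowledge Bases

The projection signature $\mathscr T$ of [2] is a family of attribute sets containing all singletons. We regard it as a signature with one sort for each member and with the inclusions as links.

Call a $\mathcal{DLR}^+$ expression *positive* if it is built from names by intersection of compatible expressions, selection, the projections $\exists[U]$ and $\pi[U_1,\dots,U_k]$, and global and local objectification. *Horn $\mathcal{DLR}^+$* allows ABoxes and the following axioms on positive expressions:

- inclusions between compatible expressions;
- $C\sqsubseteq\bot$;
- key axioms $\pi[X]R\sqsubseteq\pi^{\le1}[X]R$ and $\exists[U]R\sqsubseteq\exists^{\le1}[U]R$.

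Since $R$ may itself be a projection, the key axioms include FDs. An axiom is *over* $\mathscr T$ if its relation names and projections have their attribute sets in $\mathscr T$. Let $\mathscr T^{\mathit{id}}$ extend $\mathscr T$ by a sort $X\cup\{\mathit{id}\}$ and a link from $X$ into it, for each sort $X$.

**Lemma 2.** *Satisfiability and entailment in Horn $\mathcal{DLR}^+$ over $\mathscr T$ reduce to satisfiability of Horn KBs over $\mathscr T^{\mathit{id}}$.*

*Proof.* Name every subexpression. A projection is defined by two INDs. A selection or an intersection is defined by a selection axiom and two INDs.

For global objectification, take for each $X$ a relation $O_X$ over $X\cup\{\mathit{id}\}$ with keys $X$ and $\{\mathit{id}\}$, and make the $\mathit{id}$ columns of different $O_X$ disjoint. For an objectified $R$ of sort $X$, assert $R\subseteq O_X[X]$ and define its objectification as $(\sigma_{X:R}O_X)[\mathit{id}]$. For local objectification, use a private such relation for each name, without disjointness.

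A $\mathcal{DLR}^+$ model clearly gives a model of the translation. Conversely, take a countable model of the translation and add infinitely many isolated elements. This changes no positive expression, and leaves room to extend the partial injections to total objectification functions. Lemma 1 handles the ABox and the goal. ∎

## 4 The Locally β-Acyclic Fragment

View links as partial injections on attributes, and close them under composition and inverse. The domains of the resulting maps are the *faces* of the signature. A face is thus the set of attributes of a sort that survive some walk along links, forwards or backwards. The empty set, all singletons and all images of links are faces.

**Definition 3.** A *β-cycle* consists of $k\ge3$ distinct attributes $A_1,\dots,A_k$ and faces $Z_1,\dots,Z_k$ such that
$$Z_i\cap\{A_1,\dots,A_k\}=\{A_i,A_{i+1}\}\qquad(1\le i\le k),$$
where $A_{k+1}=A_1$. A signature is *locally β-acyclic* if it has no β-cycle.

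The condition is decidable, since there are finitely many partial injections. It is local because sorts are disjoint, so that a β-cycle lies inside one sort. The schema as a whole may be cyclic.

**Example 4.** In the introduction, the faces of $\mathtt{Emp}$ with two attributes are $\{\mathtt{firm},\mathtt{id}\}$ and $\{\mathtt{firm},\mathtt{boss}\}$. The signature is locally β-acyclic. A projection on $\{\mathtt{id},\mathtt{boss}\}$ would create a β-cycle.

More generally, it suffices that the faces of each sort be intervals in some order of its attributes. Indeed, the leftmost attribute of a β-cycle would have two neighbours, and the face reaching the farther one would contain the nearer one. ∎

Each attribute of a β-cycle lies in two incomparable faces. If $\mathscr T$ is a multitree, its faces inside a sort are nested or disjoint, so it is locally β-acyclic. Passing from $\mathscr T$ to $\mathscr T^{\mathit{id}}$ adds only faces of the old sorts copied into the new ones, singletons, and whole sorts. It therefore creates no β-cycle.

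Earlier decidable classes restrict dependencies in other ways. They include:

- FDs with unary INDs [9], and acyclic FDs with typed INDs [8];
- key-based and non-key-conflicting dependencies [16,5], and non-conflicting rules combined with description logics [1];
- the non-unary FDs of $\mathcal{DLR}_{\mathit{ifd}}$ [6].

See [15] for a recent account of implication for FDs and INDs. These classes admit β-cycles and are incomparable with ours. The restriction on signatures in [2] is the closest earlier work. To our knowledge, the signatures with a decidable implication problem had not been characterised.

## 5 Reducing Satisfiability to Local Problems

Fix a Horn KB $\mathcal K$ over a locally β-acyclic signature. We describe a model by a finite table of counts, all equal to $0$, $1$ or $\omega$. We show that a model can be rebuilt from its table by solving finitely many hypergraph problems, and that these need only be solved in bounded treewidth.

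### Adding faces

A *system* is a set of partial injections, each from a subset of a sort into a sort, that contains the links and is closed under composition and inverse. Its faces are the domains of its members. They are closed under intersection and under images by members.

A *morphism* $g:X\to Y$ between faces is a member with domain $X$ and image in $Y$. It is an *isomorphism* if it is onto, and *proper* otherwise. The isomorphisms $X\to X$ form the group $\mathrm{Aut}(X)$. The *facets* of $X$ are its maximal proper subfaces. If $|X|\ge2$, there are at least two facets and they cover $X$.

**Lemma 5.** *One can compute a system in which every face $X$ with $|X|\ge2$ has a* core*: a face $Z$ that is the intersection of any two distinct facets of $X$.*

*Proof.* A family without β-cycles has a *join tree*: a tree on its members in which those containing any given attribute are connected [3,12]. So in the system generated by the links, the facets of each face have a join tree. Among the finitely many systems with this property, take a maximal one, $\mathcal G$.

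Let $T$ be a join tree of the facets of $X$, and let $S$ be a largest intersection of two distinct facets. The facets containing $S$ form a subtree $T_S$, and any two of them meet exactly in $S$. We suppose $T_S\neq T$ and contradict maximality.

Let $U_S$ be the union of the nodes of $T_S$. A facet $W$ outside $T_S$ meets $U_S$ in $W\cap W'$, where $W'$ is the nearest node of $T_S$. Hence $U_S$ is a proper subset of $X$, is not a face, and meets every proper subface of $X$ in a face. For $g\in\mathcal G$ with domain $X$, call $g(X)$ a *copy* of $X$, and call $g(U_S)$ a *new set* of that copy.

A new set meets a face $Y$ in a face unless $Y$ contains its whole copy. It follows also that new sets of different copies meet in a face. The new sets of $X$ itself are the $U_{S'}$ with $S'$ in the $\mathrm{Aut}(X)$-orbit of $S$. Two distinct subtrees $T_{S'},T_{S''}$ share at most one node. So $U_{S'}\cap U_{S''}$ is that node, or else the intersection of their two nearest nodes, and is again a face.

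The faces and new sets are therefore closed under intersection and under images by $\mathcal G$. The restrictions of members of $\mathcal G$ to these sets form a larger system. It still has join trees:

- The facets of $U_S$ are the nodes of $T_S$.
- For $X$, replace the edges of each $T_{S'}$ by a star with a new centre $U_{S'}$. The subtrees are edge-disjoint, so this is a join tree. Contract each non-maximal node into a neighbour containing it.
- Copies and their new sets are treated alike. Any other face containing a new set properly contains its copy, and so keeps its facets. ∎

From now on, faces and morphisms refer to this system.

### Tables

A *table* consists of:

- pairwise disjoint, finite, nonempty sets $C_X$ of *colours*, one for each face $X$, with $C_\emptyset=\{\alpha_0\}$;
- for each $\alpha\in C_X$, a subgroup $H_\alpha\le\mathrm{Aut}(X)$ and, if $X$ is a sort, a set $\lambda(\alpha)$ of names of that sort from $\mathcal K$;
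- for each morphism $g:X\to Y$, a matrix $n_g:C_X\times C_Y\to\{0,1,\omega\}$.

We write $n_{X\subseteq Y}$ for the matrix of an inclusion. A *realisation* of the table on a set $\Delta$ colours some of the tuples over each face $X$ by elements of $C_X$. The empty tuple is coloured, and if $y$ is coloured then so is $yg$ for every morphism $g$ into its face. Moreover, every tuple $x$ of colour $\alpha\in C_X$ satisfies:

- **(R1)** $\{h\in\mathrm{Aut}(X)\mid xh=x\}=H_\alpha$;
- **(R2)** for each $g:X\to Y$ and $\beta\in C_Y$, exactly $n_g(\alpha,\beta)$ tuples $y$ of colour $\beta$ have $yg=x$.

A table is *coherent* if the following hold.

- $n_{\emptyset\subseteq Y}(\alpha_0,\beta)>0$ for all $\beta\in C_Y$.
- Identities have identity matrices, and $n_{hg}=n_gn_h$ in cardinal arithmetic.
- For an isomorphism $g$, the matrix $n_g$ is a permutation matrix. Writing $\beta g$ for the colour with $n_g(\beta g,\beta)=1$, we have $H_{\beta g}=g^{-1}H_\beta g$. Also $\beta h=\beta$ for $h\in H_\beta$.

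A table that has a realisation using all its colours is coherent.

A realisation defines an interpretation, in which $R$ holds of the tuples whose colour $\beta$ has $R\in\lambda(\beta)$. For a coherent table, whether this interpretation satisfies $\mathcal K$ can be read off the table. Let $n_g(\alpha,R)$ be the sum of $n_g(\alpha,\beta)$ over the $\beta$ with $R\in\lambda(\beta)$. Then:

- $R[p]\subseteq S[q]$ holds iff $n_p(\alpha,R)>0$ always implies $n_q(\alpha,S)>0$.
- $R:X\to Y$ holds iff, for each $\alpha\in C_X$, the sum of $n_{X\subseteq Y}(\alpha,\beta)$ over the $\beta$ with $n_{Y\subseteq\tau(R)}(\beta,R)>0$ is at most $1$.
- $\sigma_{p:P}R\subseteq S$ holds iff $n_p(\alpha,\beta)>0$, $P\in\lambda(\alpha)$ and $R\in\lambda(\beta)$ always imply $S\in\lambda(\beta)$.
- $R$ is nonempty iff it belongs to some $\lambda(\beta)$.

The table *fits* $\mathcal K$ if all axioms of $\mathcal K$ pass these tests.

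### Local problems

Let $X$ have facets $X_1,\dots,X_m$ and core $Z$, where $|X|\ge 2$, and let $\alpha\in C_Z$. Automorphisms of $X$ permute the facets and preserve $Z$. Put
$$H=\{h\in\mathrm{Aut}(X)\mid h|_Z\in H_\alpha\}.$$
In a coherent table, $H$ acts on the right on $C_X$ and, by restriction, on $\bigcup_iC_{X_i}$.

A *solution* of the *local problem* $(X,\alpha)$ has a countable set $V$ of *vertices*, coloured by $\bigcup_iC_{X_i}$, with a right action of $H$. It also has a set of *edges*, coloured by $C_X$. An edge is a set $y=\{y_1,\dots,y_m\}\subseteq V$ in which $y_i$ has a colour in $C_{X_i}$. We require:

- **(L1)** The action maps edges to edges, and both colourings are equivariant.
- **(L2)** A vertex of colour $\beta\in C_{X_i}$ has stabiliser $\{h\in H\mid h(X_i)=X_i,\ h|_{X_i}\in H_\beta\}$. An edge of colour $\varepsilon$ has stabiliser $H_\varepsilon$.
- **(L3)** There are $n_{Z\subseteq X_i}(\alpha,\beta)$ vertices of colour $\beta\in C_{X_i}$.
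- **(L4)** Each of them lies in $n_{X_i\subseteq X}(\beta,\varepsilon)$ edges of colour $\varepsilon$.

Intuitively, the vertices are the facet tuples extending a fixed core tuple, and the edges are the tuples over $X$ extending it. The group is needed because INDs may permute attributes.

**Lemma 6.** *If all local problems of a coherent table have solutions, the table has a realisation.*

*Proof.* Choose a singleton face, and let $\Delta$ have $n(\alpha_0,\beta)$ elements for each of its colours $\beta$. Transport this colouring to the other singletons along the unique isomorphisms. We treat the remaining isomorphism classes of faces in order of size, maintaining (R1) and (R2) among the faces treated.

Let $X$ represent the next class. Choose one tuple $z$ from each $\mathrm{Aut}(X)$-orbit of coloured tuples over the core $Z$. If $z$ has colour $\alpha$, its stabiliser is the group $H$ of the problem $(X,\alpha)$, by (R1). Let $V_z$ be the set of coloured facet tuples extending $z$, with $H$ acting by composition.

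By induction, $V_z$ satisfies the conditions on vertices in (L1)–(L3). These determine a coloured $H$-set up to isomorphism. Indeed, an orbit containing the colour $\beta$ is determined by the stabiliser in (L2), and the number of such orbits is the number $0$, $1$ or $\omega$ in (L3). So there is a solution of $(X,\alpha)$ with vertex set $V_z$.

The facets cover $X$ and meet pairwise in $Z$. Thus each edge is the set of facet restrictions of a unique tuple $y$ over $X$. Give $y$ the colour $\varepsilon$ of that edge. For every isomorphism $g$ onto $X$, give $yg$ the colour $\varepsilon g$.

This is well defined. If $yg=y'g'$ for two edges $y,y'$, then they extend the same representative $z$, so $gg'^{-1}\in H$ and (L1) applies. Condition (R1) follows from (L2) and coherence.

Condition (R2) holds for isomorphisms by construction. For a facet inclusion it holds at the tuples in $V_z$ by (L4), and at all other tuples by transport along $\mathrm{Aut}(X)$. Every other proper morphism into a face of this class is a composite of a morphism between earlier faces, a facet inclusion and an isomorphism. For these, (R2) follows from $n_{hg}=n_gn_h$. ∎

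### From models to tables

The next lemma is the only place where we use that $\mathcal K$ is Horn. It takes a Boolean power of a model, and colours it in the manner of Feferman and Vaught [13].

In a solution, let $E(\varepsilon,u)$ be the set of edges of colour $\varepsilon$ that contain $u\subseteq V$. Call the solution *rich* if:

- **(P1)** Edges of the same colour satisfy the same equations $y_ih=y_l$, for $h\in H$.
- **(P2)** If $E(\varepsilon,u)$ has at least two members, it has infinitely many whose pairwise intersections all equal $\bigcap E(\varepsilon,u)$.

**Lemma 7.** *If $\mathcal K$ is satisfiable, some coherent table fits $\mathcal K$ and has rich solutions to all its local problems. Its number of colours is bounded by a computable function of the input.*

*Proof.* Take a countable model with domain $\Delta$. Define the *type* of a tuple $t$ over a face $X$ by downward induction on $|X|$. It records:

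- the face $X$ and the equalities between entries of $t$;
- the pairs $(R,g)$ with $R$ in $\mathcal K$, $g:\tau(R)\to X$ and $tg\in R$;
- for each proper $g:X\to Y$ and each type $s$ over $Y$, whether there are zero, one or more tuples $y$ of type $s$ with $yg=t$.

The number of types has a computable bound. For an isomorphism $g$, the type of $t$ determines that of $tg$. Hence the counts in the last item are determined for all morphisms.

Let $\hat\Delta$ be the countable set of periodic sequences $\mathbb N\to\Delta$. A tuple $t$ over $\hat\Delta$ is a periodic sequence $t(0),t(1),\dots$ of tuples over $\Delta$. Let $R$ hold of $t$ when it holds of every $t(\xi)$. This is a model of $\mathcal K$: each axiom is checked position by position, and witnesses for INDs can be chosen periodically.

Colour $t$ by the set of types of the $t(\xi)$. The colour determines the relations holding of $t$ and the equalities between its entries, hence also its stabiliser.

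To verify (R2), let $x$ have colour $\alpha$, let $g:X\to Y$, and let $\beta$ be a set of types over $Y$. A tuple $y$ of colour $\beta$ with $yg=x$ exists iff two conditions hold: every type in $\alpha$ has an extension along $g$ with type in $\beta$, and every type in $\beta$ extends one in $\alpha$. For sufficiency, pass to a period of $x$ so long that each type in $\beta$ can be given its own position.

Suppose such a $y$ exists. If each tuple with type in $\alpha$ has only one extension with type in $\beta$, then $y$ is unique. Otherwise some $y(\xi)$, with $\xi$ below a period $P$ of $y$, can be exchanged for another such extension. For $N\ge2$, make this exchange at all positions in $\xi+NP\mathbb N$. The positions in $[P,2P)$ are untouched, so the colour remains $\beta$. Different $N$ give different tuples.

The count in (R2) is therefore $0$, $1$ or $\omega$, and depends only on $\alpha$, $\beta$ and $g$. The colours that occur form a coherent table that fits $\mathcal K$.

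For a local problem $(X,\alpha)$, fix a tuple $z$ of colour $\alpha$. The facet tuples and the $X$-tuples extending $z$ form a solution. It satisfies (P1), because colours determine equalities between entries.

For (P2), let $E=E(\varepsilon,u)$ and fix $y\in E$. For each $i$ with $y_i\notin\bigcap E$, choose $y^i\in E$ and a position $\xi_i$ at which $y^i_i$ and $y_i$ differ. By periodicity, we may take the $\xi_i$ distinct and below a common period $P$. For $N\geq 2$, let $y^{(N)}$ copy $y^i$ on $\xi_i+NP\mathbb N$, for each such $i$, and copy $y$ elsewhere.

As before, $y^{(N)}$ has colour $\varepsilon$. It extends $z$ and contains $\bigcap E$. If $N<N'$, then $y^{(N)}_i$ and $y^{(N')}_i$ differ at position $\xi_i+NP$. ∎

### Solutions of bounded treewidth

We view a solution as a relational structure on $V$, with relations for the vertex colours, the edge colours and the action of each $h\in H$. As in the decidability proof for two-variable logic with counting [14], we set aside boundedly many exceptional vertices and reconnect the others.

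**Lemma 8.** *A local problem with a rich solution has a solution of treewidth at most $w$, where $w$ is computable from $m$, $|H|$ and $|C_X|$.*

*Proof.* Put $F_0=\emptyset$. Obtain $F_{j+1}$ from $F_j$ by adding $\bigcap E(\varepsilon,u)$ for all $\varepsilon$ and all $u\subseteq F_j$ with $E(\varepsilon,u)\neq\emptyset$. These sets are $H$-invariant, and
$$|F_{j+1}|\le|F_j|+m\,|C_X|\,(|F_j|+1)^m.$$
Let $F=F_{m+1}$.

For an $m$-element set $y\subseteq V$, take the least $j\le m$ with $y\cap F_j=y\cap F_{j+1}$. Call $u=y\cap F_j$ the *kernel* of $y$, and $y\setminus u$ its *petal*. The kernel determines $j$. Any $m$-element set $y'$ with $y'\cap F_{j+1}=u$ also has kernel $u$.

Call $y$ *loose* if its petal meets at least two $H$-orbits. The *kind* of a loose edge is the pair $(\varepsilon,u)$ of its colour and kernel. These notions are equivariant.

If $y$ has kind $(\varepsilon,u)$, then $\bigcap E(\varepsilon,u)\subseteq y\cap F_{j+1}=u$. So $E(\varepsilon,u)$ has at least two members. By (P2), it has infinitely many that meet pairwise in $u$. All but finitely many of them have kernel $u$, and are loose by (P1). Thus:

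> (∗) For each kind that occurs and each finite union of orbits, infinitely many edges of that kind have petals avoiding the union.

*Cutting.* Choose a representative of each $H$-orbit of kinds. In each $H$-orbit of loose edges, choose a representative edge whose kind is a representative. Cut its petal into *pieces*, its nonempty intersections with the $H$-orbits. Pieces of different edges are counted separately.

By (P1), all edges of one kind induce the same partition of the petal indices. Call its classes the *slots* of that kind. By (∗), the pieces of a given kind and slot lie in infinitely many orbits.

*Reassembling.* Enumerate all pieces. Repeatedly take the first unused one, say of kind $(\varepsilon,u)$, and choose one piece for each other slot of that kind. Choose these in distinct orbits outside $F$ that contain neither the first piece nor any piece used earlier. Together with $u$, the pieces form a new representative edge of colour $\varepsilon$. Replace the loose edges by the $H$-orbits of the new representatives, coloured equivariantly. Keep all other edges.

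A new representative $y'$ satisfies $y'\cap F_{j+1}=u$. It therefore has kernel $u$ and is loose, so it differs from all kept edges. Its petal meets an orbit outside $F$ that no earlier petal meets, so it is not in the orbit of an earlier representative.

It also satisfies the same equations $y'_ih=y'_l$ as the old edges of its kind. Within the kernel or within a piece the equations are inherited, and across these parts none holds. Hence its stabiliser is $H_\varepsilon$, and the equivariant colouring is well defined. This gives (L1)–(L3).

For (L4), consider the orbit of a representative $y$ of colour $\varepsilon$. The number of its edges that have colour $\varepsilon'$ and contain a vertex $v$ is
$$\frac{|\{(i,h)\mid \varepsilon h=\varepsilon',\ y_ih=v\}|}{|H_\varepsilon|}.$$
This is a sum of separate contributions from the kernel and from the pieces. Each piece is used exactly once, with its old colour. Each representative kind has $\omega$ representative edges, both before and after. So all degrees are unchanged.

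Finally, delete $F$ and contract each remaining orbit to a point. Each new petal meets the union of the earlier ones in at most one point, so the petals form a hyperforest. Each kept edge lies within $F$ and one further orbit. Take as bags the sets consisting of $F$ and either one orbit or the orbits met by one new petal. They form a tree decomposition of width below $|F|+m|H|$. ∎

We can now prove the positive half of the classification.

**Theorem 9.** *Satisfiability of Horn KBs over locally β-acyclic signatures is decidable, with the signature as part of the input. So are the problems of Lemma 1, including unrestricted implication of FDs and INDs. For each bound on the size of sorts, the running time is elementary.*

*Proof.* Compute the system of Lemma 5 and enumerate the tables within the bound of Lemma 7. Accept if one of them is coherent, fits $\mathcal K$, and has solutions of treewidth at most $w$ to all its local problems. Acceptance implies satisfiability by Lemma 6. The converse follows from Lemmas 7 and 8.

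It remains to decide the last test. Being a solution is expressed by a first-order sentence with the quantifier "there are infinitely many". Countable structures of treewidth at most $w$ are encoded by labellings of the infinite binary tree, so that monadic second-order sentences translate effectively [10]. Each element is represented at the topmost bag containing it, and infinity of a set of tree nodes is monadic second-order definable. Rabin's theorem [18] therefore decides the test.

Suppose sorts have at most $r$ attributes. The bound on colours is then a tower of exponentials of height $O(r)$. Also $m\le r$ and $|H|\le r!$, and the quantifier rank of the sentences is bounded in terms of $r$. Every step is therefore elementary. ∎

## 6 Undecidability outside the Fragment

Reductions from word problems go back to the original undecidability proofs [7,17]. Ours must work inside an arbitrary β-cycle. It uses the classical description of a group by the triples of its multiplication table.

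**Theorem 10.** *If a signature has a β-cycle, then unrestricted and finite implication of FDs and INDs over it are undecidable. This holds even when all FDs are single-attribute keys and the goal is a unary IND.*

*Proof.* Let $A_1,Z_1,\dots,A_k,Z_k$ be a β-cycle in the sort $X$.

*Simulating INDs on faces.* Let $Z\subseteq X$ be a face. Follow a walk defining $Z$ and then retrace it. This gives sorts $X=X^0,X^1,\dots,X^L=X$ and maps $g_l$ from $X^{l-1}$ to $X^l$, each a link or an inverse link, whose composite is the identity on $Z$.

For $R,S$ of sort $X$, put $T_0=R$ and $T_L=S$, and take new names $T_l$ of sort $X^l$ in between. Assert that each $t\in T_{l-1}$ has some $t'\in T_l$ with $t'(g_l(A))=t(A)$ whenever $g_l(A)$ is defined. These are INDs over the signature, and they imply $R[Z]\subseteq S[Z]$.

Conversely, suppose $R[Z]\subseteq S[Z]$. For $t\in R$, pick $s\in S$ agreeing with $t$ on $Z$. The maps $g_l$ connect the pairs $(l,A)$ into disjoint threads. Give the thread through $(0,A)$ the value $t(A)$, the thread through $(L,A)$ the value $s(A)$, and all other threads a fixed value. There is no conflict, since a thread reaching both ends joins $(0,A)$ to $(L,A)$ with $A\in Z$. Put the resulting tuples into the $T_l$. This preserves finiteness, so we may use INDs on faces freely.

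*The reduction.* Given a finite presentation of a group $G$ and a word, it is undecidable whether the word is trivial in $G$ [4]. It is also undecidable whether it is trivial in all finite quotients of $G$ [19].

By naming inverses and partial products, we may assume that the word is a generator $d$ and that all relations have the form $ab=c$. We may also assume that there is a generator $e$ with relations $ae=a$ and $ea=a$ for every generator $a$, including $e$.

For each relation $ab=c$, take a name $R_{abc}$ of sort $X$, and make each $A_i$ a key of it. Require two such names to have equal projections

- on $Z_1$, if their first letters agree;
- on $Z_2$, if their second letters agree;
- on each of $Z_3,\dots,Z_k$, if their third letters agree.

Add $P\subseteq R_{ded}$, $P'\subseteq R_{eee}$ and $P[A_2]\subseteq P'[A_2]$. The goal is $P[A_1]\subseteq P'[A_1]$.

Suppose $d\ne1$ in a quotient $\Gamma$ of $G$. For each $g\in\Gamma$, put into $R_{abc}$ the tuple with
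$$A_1=g,\qquad A_2=ga,\qquad A_3=\dots=A_k=gab,$$
and with value $1$ elsewhere. Let $P$ contain only the tuple of $R_{ded}$ with $g=1$, and $P'$ only the tuple of $R_{eee}$ with $g=d$. All axioms hold and the goal fails. The model is finite if $\Gamma$ is.

Conversely, take any model. By the keys, each $R_{abc}$ defines bijections between its columns $A_1,\dots,A_k$.

- The bijection from $A_1$ to $A_2$ depends only on $a$; call it $f_a$.
- The bijection from $A_2$ to $A_3$ depends only on $b$; call it $f'_b$.
- The bijection from $A_1$ to $A_3$ is a composite through $A_k,A_{k-1},\dots,A_3$, so it depends only on $c$; call it $f''_c$.

Composing from left to right, $f_af'_b=f''_c$.

Let $D_1,D_2,D_3$ be the columns $A_1,A_2,A_3$ of $R_{eee}$. The relation $R_{eaa}$ has first two columns $D_1,D_2$, and $R_{aea}$ has second and third columns $D_2,D_3$. They share their first and third columns, so both have columns $D_1,D_2,D_3$.

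Identify these three sets along $f_e$ and $f'_e$. Then $f_a=f''_a=f'_a$ is a permutation of $D_1$, and $a\mapsto f_a$ defines an action of $G$. If the model is finite, the action factors through a finite quotient. Whenever $d$ acts trivially, $f_d=f_e$ and the goal holds.

Thus the goal is implied iff $d=1$ in $G$, and it is finitely implied iff $d=1$ in all finite quotients. ∎

**Corollary 11.** *Unrestricted implication of FDs and INDs over a projection signature is decidable iff the signature is locally β-acyclic. Entailment in Horn $\mathcal{DLR}^+$ over $\mathscr T$ is decidable iff $\mathscr T$ is locally β-acyclic.*

*Proof.* The first claim combines Theorems 9 and 10. For the second, decidability follows from Lemma 2, since $\mathscr T^{\mathit{id}}$ is locally β-acyclic whenever $\mathscr T$ is. The axioms used in Theorem 10 belong to Horn $\mathcal{DLR}^+$ over $\mathscr T$. Their models become $\mathcal{DLR}^+$ interpretations after adding isolated elements and arbitrary objectification functions. ∎

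## 7 A Non-Elementary Lower Bound

We show that the growth of the running time with the arity cannot be avoided, even for FDs and INDs alone. First we eliminate selections, by representing membership in a relation as equality with a distinguished value.

**Lemma 12.** *For each locally β-acyclic signature $\mathscr S$ there is a locally β-acyclic signature $\mathscr S'$ with the following property. Unsatisfiability of Horn KBs over $\mathscr S$ with a single axiom $R_\bot=\emptyset$ reduces in polynomial time to implication of FDs and INDs over $\mathscr S'$.*

*Proof.* Take a unary relation $\mathit{One}$ with key $\emptyset$, and call its element $1$ if it has one. For each name $R$ of sort $X$, take $R^+$ of sort $X^+=X\cup\{f\}$, with key $X$. It represents $R=\{t\mid(t,1)\in R^+\}$. Translate $R\ne\emptyset$ as $\mathit{One}\subseteq R^+[f]$. The goal is $\mathit{One}\subseteq R_\bot^+[f]$.

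For links $p_i:\tau(P_i)\to X$, consider the statement

> (†) every $x\in P_1$ has an extension $t$ over $X$, with $tp_1=x$, such that $tp_2\in P_2$ implies $tp_3\in P_3$.

We express it with new names $W,W_1,W_2$ over a sort $X\cup\{a,b,c\}$:
$$
\begin{gathered}
W_1\subseteq W,\qquad W_2\subseteq W,\qquad W:Xab\to Xabc,\\
P_1^+\subseteq W_1[p_1,a],\qquad W_1[p_2,b]\subseteq P_2^+,\qquad W_1[p_3,c]\subseteq P_3^+,\\
W_1[X]\subseteq W_2[X],\qquad W_2[a]\subseteq\mathit{One},\quad W_2[b]\subseteq\mathit{One},\quad W_2[c]\subseteq\mathit{One}.
\end{gathered}
$$
Every tuple $(t,1,1,c)\in W_1$ is accompanied by $(t,1,1,1)\in W_2$, so $c=1$. This gives (†).

Write an instance of (†) as the list of its three pairs $(P_i,p_i)$, with $\iota$ for an identity link.

- A selection $\sigma_{p:P}R\subseteq S$ is $(R,\iota),(P,p),(S,\iota)$.
- An IND $R[p]\subseteq S[q]$ uses a new name $P$ and the two instances $(R,\iota),(R,\iota),(P,p)$ and $(P,q),(P,q),(S,\iota)$.
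- For an FD $R:Y\to Y'$, use $(R,\iota)$ for the first two pairs, and replace $W_1[p_3,c]\subseteq P_3^+$ by $W_1:Yc\to Y'c$. All tuples of $R$ receive $c=1$, so the FD follows.

In a counterexample to the goal, $\mathit{One}$ is nonempty, and the represented relations form a model of the KB.

Conversely, take a model of the KB, with its domain padded to be countably infinite. Let each $R^+$ be the graph of the characteristic function of $R$. For each instance of (†) and each tuple $x$ over $\tau(P_1)$, choose one extension $t$, taking a witness if $x\in P_1$. Put $t$ into $W_1$ with its three truth values, and put $(t,1,1,1)$ into $W_2$. In the FD case, let $c$ be $1$ on $R$ and an injective code avoiding $1$ elsewhere. All dependencies hold and the goal fails.

The signature $\mathscr S'$ extends $\mathscr S$ by the sorts $X^+$ and by a separate sort $X\cup\{a,b,c\}$ for each choice of $p_1,p_2$ and either $p_3$ or $(Y,Y')$. It has the links displayed above, with auxiliary source sorts for the sides of the FDs.

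Besides singletons, whole sorts and copies of faces of $\mathscr S$, the only faces are
$$Xab,\qquad \mathrm{im}\,p_1\cup\{a\},\qquad \mathrm{im}\,p_2\cup\{b\},\qquad\text{and either }\ \mathrm{im}\,p_3\cup\{c\}\ \text{ or }\ Yc,\ Y'c,$$
together with their traces on the auxiliary sorts. Indeed, this family is closed under images and preimages by all links. The faces containing any one of $f,a,b,c$ form a chain, so none of these attributes lies on a β-cycle. On the old attributes, every face restricts to a face of $\mathscr S$. Hence $\mathscr S'$ is locally β-acyclic. ∎

**Theorem 13.** *For every $n\ge2$ there is a locally β-acyclic signature over which unrestricted implication of FDs and INDs is $(n-1)$-ExpTime-hard. Hence no elementary algorithm covers all locally β-acyclic signatures.*

*Proof.* Emptiness of nondeterministic order-$n$ pushdown automata is $(n-1)$-ExpTime-complete [11]. An order-1 store is an ordinary stack. An order-$(j+1)$ store is a nonempty stack of order-$j$ stores. Its top entry can be duplicated, removed unless it is the only one, or changed by an operation of lower order.

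*A reversible store.* Let $\Gamma$ consist of the stack symbols and two new symbols $\bullet$ and $\#$. We define sets $D_j$ of configurations and finite sets $O_j$ of partial injections on $D_j$, closed under inverse.

The set $D_0$ contains only the empty word, and $O_0$ contains only its identity $\nu_0$. A configuration $d\in D_{j+1}$ is a word $(\gamma_1,o_1)\cdots(\gamma_r,o_r)$ over $\Gamma\times O_j$ such that $o_1,\dots,o_r$ can be applied in turn to the empty word of $D_j$. Write $\pi d$ for the result.

The set $O_{j+1}$ consists of the operations $\mathrm{push}(\gamma,o)$, which append a cell whenever $o(\pi d)$ is defined, and of their inverses. Put $\nu_{j+1}=\mathrm{push}(\bullet,\nu_j)$, which is always defined. For fixed $n$, all these sets of operations have polynomial size.

A configuration in $D_1$ represents the stack obtained by ignoring its $\bullet$-cells. For $j\ge1$, a configuration $d\in D_{j+1}$ represents the stack of the stores represented by $\pi d_1,\dots,\pi d_s,\pi d$. Here $d_1,\dots,d_s$ are the prefixes of $d$ that are followed by a $\#$-cell. By induction, $\nu_j$ never changes the store represented.

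Each pushdown operation or test is simulated by a finite-state program.

- At order 1, first pop the $\bullet$-cells on top. Then push or pop a symbol, or test it by popping it and pushing it back.
- At order $j+1$, duplicate by $\mathrm{push}(\#,\nu_j)$. Remove the top entry by popping $\bullet$-cells and then one $\#$-cell.
- For an operation of lower order, run its program with each $o$ replaced by $\mathrm{push}(\bullet,o)$.

It therefore suffices to encode whether a finite automaton with transitions labelled by $O_n$ can reach its accepting state from the empty configuration.

*The knowledge base.* For $0\le j\le n$, take a name $C_j$ over $(A_1,\dots,A_j)$, and names $E_o$, for $o\in O_j$, over $(A_1,\dots,A_j,B_1,\dots,B_j)$. The *prefix* of a $j$-tuple omits its last entry. Using auxiliary names, assert:

1. Prefixes of $C_j$-tuples lie in $C_{j-1}$, and $C_0\subseteq E_{\nu_0}$.
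2. Both halves of $E_o$ are keys and lie in $C_j$. Swapping the halves of $E_o$ gives $E_{o^{-1}}$.
3. For $o=\mathrm{push}(\gamma,o')$, taking the prefixes of both halves maps $E_o$ into $E_{o'}$. Every $C_j$-tuple whose prefix is a left half in $E_{o'}$ is a left half in $E_o$.
4. For each state $q$, $Q_q\subseteq C_n$. For each transition $(q,o,q')$, an $E_o$-tuple with left half in $Q_q$ has its right half in $Q_{q'}$.
5. $Q_{\mathrm{init}}\ne\emptyset$ and $Q_{\mathrm{acc}}=\emptyset$.

The signature depends only on $n$. Its faces are singletons and sets $\{A_1,\dots,A_r\}\cup\{B_1,\dots,B_s\}$. These are intervals in the order $A_j,\dots,A_1,B_1,\dots,B_j$, so it is locally β-acyclic by Example 4.

If the accepting state is unreachable, there is a model. Represent $d\in D_j$ by $(\pi^{j-1}d,\dots,\pi d,d)$, let $E_o$ be the graph of $o$, and let $Q_q$ hold the configurations reachable in state $q$.

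Conversely, take a model and a tuple $t\in Q_{\mathrm{init}}$. By induction on $j$, we define maps $h_j:D_j\to C_j$ such that $h_j(d)$ has prefix $h_{j-1}(\pi d)$, and $(h_j(d),h_j(od))\in E_o$ whenever $od$ is defined. Map the empty word to the first $j$ entries of $t$.

Let $d'=od$ with $o=\mathrm{push}(\gamma,o')$. By induction and (3), $h_j(d)$ is the left half of an $E_o$-tuple. Let $h_j(d')$ be its right half. By (3) and the key of $E_{o'}$, its prefix is $h_{j-1}(\pi d')$. Inverse operations are covered by (2).

By (4), $h_n$ maps every configuration reachable in state $q$ into $Q_q$. So the accepting state is unreachable. Lemma 12 completes the reduction. ∎

The FDs with empty left side in this reduction are inessential. Adding one common attribute to every sort and every dependency removes them. This preserves implication, since the tuples sharing a value of that attribute form a model on their own, and it creates no β-cycle.

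## 8 Conclusions

The projection signature, introduced in [2] to state a sufficient condition for decidability, supports a complete classification of unrestricted implication for FDs and INDs. The dividing line is local β-acyclicity, and it is the same for Horn $\mathcal{DLR}^+$. Within it, projections may overlap and dependencies may interact freely, at a cost that is elementary for bounded arity and non-elementary overall.

The positive result relies on infinite powers of models. It therefore does not cover $\mathcal{DLR}^+$ with negation and union, or finite implication. For finite implication we have proved only the negative half, and decidability over locally β-acyclic signatures is left open. So is the extension of Lemma 1 from projected facts to arbitrary conjunctive queries.
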